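# On the degree of ambiguity of ultralinear single-tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how ambiguous the language of a $k$-ultralinear single-tree grammar can be. Inherent ambiguity occurs already for $k=2$, which is the least possible value. The largest degree of inherent ambiguity is exactly $k$ for $k\le 3$. For every $k$ it is bounded independently of the size of the grammar, and it lies between $\Omega(2^k/\sqrt k)$ and $O(3.25^k)$.

*Keywords:* single-tree grammar, ultralinear grammar, bounded language, degree of inherent ambiguity.

## 1 Introduction

A context-free production is *continuing* if a nonterminal occurs on its right hand side, and *terminating* otherwise. In a *single-tree grammar* (STG) no nonterminal has two continuing productions [4]. A grammar is *$k$-ultralinear* if no sentential form has more than $k$ occurrences of nonterminals.

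The *degree of ambiguity* of a grammar is the supremum, over all words, of the number of derivation trees of the word. The degree $da(L)$ of a language $L$ is the least degree of a context-free grammar for $L$, single-tree or not. We study the function

$$d(k)=\sup\{da(L(G)) \mid G \text{ is a } k\text{-ultralinear STG}\}.$$

Greibach, Shi, and Simonson [4], whose results we quote from [8], showed that linear STG's generate deterministic languages, so that $d(1)=1$. They also proved $d(4)\ge2$ and conjectured $d(3)=1$. Mäkinen [8] gave the counterexample $\{a^ib^ia^jb^la^l \mid i,j,l\ge0\}$. (The argument printed there checks only that the grammar is ambiguous. Nothing below depends on it.) These results leave the case $k=2$ open, and they do not tell whether $d(k)$ is finite.

We prove that $d(2)=2$, that $d(3)=3$, and that

$$\binom{k-2}{\lfloor k/2\rfloor-1}\le d(k)<470\cdot 3.25^k \qquad (k\ge3).$$

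Thus $d(k)=2^{\Theta(k)}$, although we do not determine the base of the exponential. If the languages are intersected with sets $z_0w_1^*z_1\cdots w_m^*z_m$ for a fixed $m\ge2$, then the largest degree is $\Theta(k^{m-2})$. Our examples for $k=2$ and $k=3$ obey the restriction under which [8] infers linear STG's: each terminating production gives a single terminal, and different nonterminals give different terminals.

Context-free languages of every finite degree have long been known [9]. For criteria of inherent ambiguity of bounded languages, see [3,7]. Our lower bounds follow the classical plan of pumping several words into one [10,11], and our upper bounds build on the construction of unambiguous grammars in [3].

Basic notions are as in [5]. We write $\lambda$ for the empty word and $lg(w)$ for the length of $w$. The unit vectors of $\mathbb N^m$ are $e_1,\dots,e_m$. For a finite $P\subseteq\mathbb N^m$, let $P^\oplus$ be the set of all sums of vectors from $P$, with repetitions and the empty sum allowed. A set $\beta+P^\oplus$ is *linear*, with *constant* $\beta$ and *periods* $P$. A finite union of linear sets is *semilinear*. We need three standard facts.

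- **(A)** Intersection with a regular language does not increase $da$. A union of $\ell$ unambiguous languages has degree at most $\ell$, and it is unambiguous if the languages are pairwise disjoint. The empty language counts as unambiguous.
- **(B)** Semilinear sets are closed under the Boolean operations [2]. Each of them is a finite disjoint union of linear sets with linearly independent periods [1,6].
- **(C)** In every infinite sequence over $\mathbb N^r$, some term is componentwise at most a later term (Dickson's lemma).

## 2 The lower bounds

Let $R_m=(a^*b)^{m-1}a^*$. We identify the word $a^{N_1}ba^{N_2}\cdots ba^{N_m}$ with the vector $(N_1,\dots,N_m)$. We first describe how derivation trees can be pumped, adapting the proof of Parikh's theorem [11].

Let $H$ be a context-free grammar with $L(H)\subseteq R_m$, and let $N(\tau)$ denote the yield of a derivation tree $\tau$. Suppose $H$ has $n$ nonterminals. Let $c\ge1$ bound the length of the yield of every subtree that has at most $n+1$ nonterminal nodes on each path.

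A node has *type* $(A,s,t)$ if its label is $A$, there are $s-1$ letters $b$ to the left of its subtree, and there are $t-s$ letters $b$ within it. Let $P(\tau)$ consist of the nonzero vectors $xe_s+ye_t$ such that $x+y\le c$ and, for some $A$, the tree $\tau$ has a node of type $(A,s,t)$ and $A\Rightarrow^*a^xAa^y$. Inserting this derivation at the node adds $xe_s+ye_t$ to the yield and preserves the types of the old nodes.

Conversely, suppose that some node of $\tau$ has a proper descendant with the same label $A$, and take a lowest such node. The part of $\tau$ between the two nodes is a derivation $A\Rightarrow^+\alpha A\alpha'$ with $lg(\alpha\alpha')\le c$. Its removal leaves a word of $R_m$, so $\alpha\alpha'$ contains no $b$. Hence the removal subtracts either zero or a vector of $P(\tau)$, and the remaining nodes keep their types. Repeating this, we reach a yield of length at most $c$. This proves the following lemma.

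**Lemma 1** *Each $P(\tau)$ is a subset of $\{0,\dots,c\}^m$ whose vectors have one or two nonzero entries. Moreover,*

*(i) $N(\tau)\in\beta+P(\tau)^\oplus$ for some $\beta\in\{0,\dots,c\}^m$, and*

*(ii) for every $\sigma\in P(\tau)^\oplus$ there is a derivation tree $\tau'$ with $N(\tau')=N(\tau)+\sigma$ and $P(\tau')\supseteq P(\tau)$.*

### 2.1 A grammar with two nonterminals

Let $G_k$ be the $k$-ultralinear STG

$$S\to(Ab)^{k-1}A,\qquad A\to aAa\mid a\mid b.$$

It obeys the restriction of [8]. Fix $f$ with $1\le f\le(k+1)/2$, put $m=2k-f$, and let $H$ be any context-free grammar for $L(G_k)\cap R_m$. We shall find a word with many derivation trees in $H$.

A *tiling* is a partition of $\{1,\dots,m\}$ into $k-f$ pairs $\{t,t+1\}$ and $f$ singletons. For a tiling $\mu$, let $V_\mu\subseteq\mathbb Q^m$ be the space of vectors that are constant on each pair. A vector of $\mathbb N^m$ is in $L(H)$ if and only if, for some $\mu$, it lies in $V_\mu$ and is odd on the singletons of $\mu$.

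For every tree $\tau$, Lemma 1(ii) shows that the spaces $V_\mu$ cover $N(\tau)+P(\tau)^\oplus$. Finitely many proper affine subspaces cannot cover the set $\mathbb N^{P(\tau)}$ of coefficient vectors. Therefore

$$\{N(\tau)\}\cup P(\tau)\subseteq V_\mu\quad\text{for some tiling }\mu. \tag{1}$$

For $J\subseteq\{1,\dots,m\}$ put $e_J=\sum_{t\in J}e_t$. There are only finitely many sets $J$ and finitely many sets $P\subseteq\{0,\dots,c\}^m$. So we can choose an even $Q>0$ such that $Qe_J\in P^\oplus$ whenever $P^\oplus$ contains a positive multiple of $e_J$.

Call a tiling *sparse* if no two singletons are adjacent. There are $\binom{k-f+1}{f}$ sparse tilings. Let $\mu$ be one of them, let $J_1,\dots,J_{k-f}$ be its pairs, and let $J_0$ be the union of its singletons. Consider the words

$$N=\sum_{i=0}^{k-f}n_ie_{J_i},\qquad c<n_1<\dots<n_{k-f}<n_0,\qquad n_i\equiv1\pmod Q.$$

They belong to $L(H)$. Two adjacent entries of $N$ are equal only within a pair of $\mu$, so $\mu$ is the only tiling whose space contains $N$.

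Fix $n_1,\dots,n_{k-f}$. For each admissible $n_0$, choose a tree for $N$ and a representation as in Lemma 1(i). Infinitely many of these share the set $P=P(\tau)$ and the vector $\beta$. Applying (C) to their coefficient vectors gives $n_0<n_0'$ with $(n_0'-n_0)e_{J_0}\in P^\oplus$. From now on, $N$ and $\tau$ are the word and the tree chosen for this $n_0$.

By (1), $P\subseteq V_\mu$. Let $i\ge1$. Since $n_i>c$, Lemma 1(i) gives a vector of $P$ with a nonzero entry in $J_i$. This vector is constant on $J_i$ and has at most two nonzero entries, so it is a multiple of $e_{J_i}$. We conclude that $Qe_{J_i}\in P^\oplus$ for $i=0,\dots,k-f$.

Take $n\equiv1\pmod Q$ larger than all the numbers $n_i$ chosen for all sparse tilings. By Lemma 1(ii), the word $(n,\dots,n)$ has a tree $\tau_\mu$ with $P(\tau_\mu)\supseteq P$. The span of $P(\tau_\mu)$ contains $N$, and by (1) it lies in the space of some tiling. Hence it lies in $V_\mu$ and in the space of no other tiling. So $\tau_\mu$ determines $\mu$, and the trees $\tau_\mu$ are distinct. By (A) we obtain the first lower bound.

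**Theorem 1** *For $1\le f\le(k+1)/2$ we have $da(L(G_k))\ge\binom{k-f+1}{f}$. In particular, $da(L(G_k))\ge k$, and the 2-ultralinear STG*

$$S\to AbA,\qquad A\to aAa\mid a\mid b$$

*generates an inherently ambiguous language.*

The sum of these binomial coefficients over $f\ge0$ is the Fibonacci number $F_{k+2}$. The degree therefore grows exponentially even with two nonterminals, two terminals, and the restriction of [8].

### 2.2 A grammar of larger degree

For $k\ge3$, let $G'_k$ be the $k$-ultralinear STG

$$S\to A_1\cdots A_{k-2}B_1C,\qquad C\to aC\mid\lambda,$$

$$A_i\to B_i\mid\lambda,\qquad B_i\to aB_ia^i\mid b\qquad(1\le i\le k-2).$$

Fix $m$ with $2\le m\le k$. A derivation of a word of $R_m$ applies $A_i\to B_i$ for a set $I=\{i_1<\dots<i_{m-2}\}$ of indices. Given $I$, put $i_{m-1}=1$ and

$$g_t=e_t+i_te_{t+1}\quad(1\le t<m),\qquad g_m=e_m.$$

The words so derived form the set $\{g_1,\dots,g_m\}^\oplus$. The vectors $g_t$ are linearly independent, so a word has at most one tree for each $I$. Hence it has at most $\binom{k-2}{m-2}$ trees in $G'_k$. We show that no grammar does better.

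Let $H$ generate $L(G'_k)\cap R_m$, and let $C_I$ be the closed real cone spanned by $g_1,\dots,g_m$. Let $\tau$ be a tree of $H$ and let $\sigma\in P(\tau)^\oplus$. Some $C_I$ contains $N(\tau)+n\sigma$ for infinitely many $n$, and hence contains $\sigma$. If $\sigma$ has one or two nonzero entries, there are thus two possibilities:

- $\sigma$ is a multiple of $e_t+ie_{t+1}$, where $t\le m-2$ and $i\in\{1,\dots,k-2\}$;
- $\sigma$ is a nonnegative combination of $e_{m-1}+e_m$ and $e_m$.

If $P(\tau)$ contains a vector of the first kind, we call $i$ a *slope of $\tau$ at $t$*. A tree has at most one slope at each $t\le m-2$. Indeed, two slopes would give infinitely many directions in $P(\tau)^\oplus$ with support $\{t,t+1\}$.

Now fix $I$, put $Q=(c!)^m$, and let $n$ be a large multiple of $Q$. Let $\tau$ be a tree for the word

$$N^I=\sum_{t=1}^m x_tg_t,\qquad x_t=n^{m+1-t}\ \ (t\le m-2),\qquad x_{m-1}=n,\qquad x_m=n^2.$$

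We claim that $\tau$ has slope $i_t$ at every $t\le m-2$. Let $j_t$ be the slope of $\tau$ at $t$, and put $j_t=1$ if there is none or if $t=m-1$. By Lemma 1(i),

$$N^I=\beta+\sum_{t<m}y_t(e_t+j_te_{t+1})+y_me_m$$

with real $y_t\ge0$, where $y_t=0$ if $t\le m-2$ and there is no slope at $t$. Comparing coordinates gives

$$y_1=x_1+O(1),\qquad y_{t+1}=x_{t+1}+i_tx_t-j_ty_t+O(1)\quad(1\le t<m), \tag{2}$$

with constants independent of $n$.

Suppose that $t\le m-2$ and $y_t=x_t+O(1)$. Then $y_t>0$, so there is a slope at $t$. Note that $x_{t+1},x_{t+2}\le x_t/n$. If $j_t>i_t$, then (2) gives $y_{t+1}<0$. If $j_t<i_t$, then (2) gives first $y_{t+1}\ge x_t-O(1)$ and then $y_{t+2}<0$. So $j_t=i_t$ and $y_{t+1}=x_{t+1}+O(1)$. The claim follows by induction, and we also get $y_{m-1}=n+O(1)$ and $y_m=n^2+O(1)$.

In the sum provided by Lemma 1(i), the summands of the second kind add up to $y_{m-1}(e_{m-1}+e_m)+y_me_m$. At least one and at most $n+O(1)$ of them have a nonzero entry at $m-1$. These contribute only $O(n)$ to the last entry, so some other summand is a multiple of $e_m$. Altogether, $P(\tau)$ contains vectors $\pi_1,\dots,\pi_m$ such that $\pi_t$ is nonzero at $t$ and zero outside $\{t,t+1\}$. Their determinant divides $Q$.

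Let $\Delta\in(Q\mathbb N)^m$ satisfy $\Delta_{t+1}\ge c\Delta_t$ for all $t<m$, and write $\Delta=\sum\kappa_t\pi_t$. The $\kappa_t$ are integers by Cramer's rule, and $0\le\kappa_t\le\Delta_t$ by induction on $t$. Hence $\Delta\in P(\tau)^\oplus$.

If $r$ is a sufficiently large multiple of $Q$, then $\Delta=(r,r^2,\dots,r^m)-N^I$ meets these conditions for every $I$. By Lemma 1(ii), the word $(r,r^2,\dots,r^m)$ has, for every $I$, a tree with slopes $i_1,\dots,i_{m-2}$. These trees are distinct, since a tree has at most one slope at each position. Together with (A), this gives the exact degree.

**Theorem 2** *Let $k\ge3$ and $2\le m\le k$. Then*

$$da(L(G'_k)\cap R_m)=\binom{k-2}{m-2}\qquad\text{and}\qquad da(L(G'_k))=\binom{k-2}{\lfloor k/2\rfloor-1}.$$

## 3 The upper bounds

Let $G$ be an arbitrary $k$-ultralinear STG. We first describe $L(G)$ by finitely many linear sets, whose number depends on $G$. We then collect these sets into unambiguous groups, whose number depends on $k$ only.

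### 3.1 Frames and pieces

Start from $S$ and apply the continuing production at every nonterminal node that has one. This gives a possibly infinite tree $T$. A *branch* is a maximal path of nonterminal nodes of $T$ starting at the root. Finitely many pairwise incomparable nonterminal nodes always occur together in a sentential form, so there are at most $k$ branches. Number the infinite branches $1,\dots,h$ from left to right.

On branch $i$ choose a node $\nu_i$ that lies on no other branch and whose label $A_i$ recurs below it. The subtree at $\nu_i$ is then the endless repetition of a derivation $A_i\Rightarrow^+u_iA_iv_i$ with terminal words $u_i$ and $v_i$. Only finitely many nodes of $T$ lie outside these $h$ subtrees. Every derivation tree of $G$ is a finite top part of $T$ completed by terminating productions. Hence $L(G)$ is a finite union of sets

$$\{x_0\,u_{i_1}^{n_1}y_1v_{i_1}^{n_1}\,x_1\cdots x_{r-1}\,u_{i_r}^{n_r}y_rv_{i_r}^{n_r}\,x_r \mid n_1,\dots,n_r\ge0\}, \tag{3}$$

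where $r\ge0$, $i_1<\dots<i_r$, each $u_{i_j}v_{i_j}$ is nonempty, and the $x_j$ and $y_j$ are terminal words.

If $h=k\ge2$, there are no finite branches, so only terminal leaves of $T$ lie between the subtrees at $\nu_1$ and $\nu_2$. Let $x$ be the word they spell. Then $x_1=x$ in every set (3) with $i_1=1$ and $i_2=2$.

Let $R$ be any nonempty finite union of sets of the form $z_0w_1^*z_1\cdots w_m^*z_m$. By (3), $L(G)$ is contained in such a language. So it suffices to study $L(G)\cap R$.

Take a deterministic finite automaton for $R$ and delete its useless states. As is well known, each strongly connected component that contains a transition is a simple cycle. Otherwise some state would have two closed paths with different first letters, and $R$ would have exponential growth. Thus every accepting path arises in a unique way from an accepting path without repeated states, by inserting full turns at the first state met on each cycle.

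It follows that $R$ is a finite disjoint union of frames. Here a *frame of dimension $m$* is a set $z_0w_1^*z_1\cdots w_m^*z_m$ for which the map

$$\varphi(N)=z_0w_1^{N_1}z_1\cdots w_m^{N_m}z_m$$

is injective on $\mathbb N^m$.

Choose $q\ge1$ so that $u^q$ and $u^{2q}$ induce the same partial map on the states for every word $u$. Split each set (3) into finitely many parts, in which every exponent either is a constant below $q$ or ranges over a set $n+q\mathbb N$ with $q\le n<2q$. In an accepted word, increasing a ranging exponent by $q$ inserts two closed paths, labelled $u_i^q$ and $v_i^q$. Each of them makes a whole number of turns.

Therefore each part either misses $R$, or lies in one frame and equals $\varphi(\beta+\{p_i \mid i\in I\}^\oplus)$. Here $I\subseteq\{1,\dots,h\}$, the vectors $p_i$ are nonzero, and

$$p_i=\frac{q\,lg(u_i)}{lg(w_{s_i})}\,e_{s_i}+\frac{q\,lg(v_i)}{lg(w_{t_i})}\,e_{t_i},\qquad s_i\le t_i,\qquad t_i\le s_{i'}\ \text{ for } i<i'. \tag{4}$$

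The indices $s_i$ and $t_i$ name the cycles that carry $u_i^q$ and $v_i^q$. If one of these words is empty, we put $s_i=t_i$. We also have the following condition.

$$\text{If } h=k,\ \{1,2\}\subseteq I,\ v_1\ne\lambda,\ u_2\ne\lambda,\text{ then }\quad t_1=s_2\iff v_1^\omega=xu_2^\omega. \tag{5}$$

To see this, consider the state reached just before $x_1=x$. It lies on cycle $t_1$, and the only infinite path from it that stays on this cycle is labelled $v_1^\omega$. The path labelled $xu_2^\omega$ eventually stays on cycle $s_2$. No path returns to a cycle that it has left, and (5) follows.

A *piece* of a frame is a linear subset of $\mathbb N^m$ with nonzero periods satisfying (4) and (5). We use two operations on pieces. Both only discard periods and change the constant, so they preserve (4) and (5).

First, fixing the value of a coordinate $N_t$ gives a frame of dimension $m-1$. The periods that are nonzero at $t$ can then be used only boundedly often. So a piece becomes a finite union of pieces of the smaller frame, after the coordinates are renumbered.

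Second, a piece is a finite union of pieces with linearly independent periods. Indeed, a dependence can be written as $\sum_{i\in J}a_ip_i=\sum_{i\in I\setminus J}a_ip_i$, where all $a_i\in\mathbb N$, the set $J$ is nonempty, and $a_i>0$ for $i\in J$. By repeated exchange, every element of the piece has a representation in which some $p_i$ with $i\in J$ is used fewer than $a_i$ times. We move these uses into the constant and continue with fewer periods.

A piece is *full* if its periods are linearly independent and every coordinate is nonzero in some period.

### 3.2 Layouts

A *layout* is a decomposition $\mathbb Q^m=U_1\oplus\dots\oplus U_r$ in which each $U_j$ is one of the following:

- a plane spanned by $e_t$ and $e_{t+1}$;
- a line spanned by a vector of $\mathbb N^m$ with support $\{t\}$ or $\{t,t+1\}$.

A layout *fits* a linear set if each period lies in one of the $U_j$.

Fix a frame of dimension $m\ge1$. Let $X$ be a finite union of linear subsets of $\mathbb N^m$, all fitted by one layout. We construct an unambiguous grammar for $\varphi(X)$. When the layout is a single plane, this is essentially the theorem of Ginsburg and Ullian [3] on subsets of $w_1^*w_2^*$.

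Let $\Lambda=\bigoplus_j(U_j\cap\mathbb Z^m)$. As a basis of $\Lambda$ take the two unit vectors of each plane and the least nonzero vector of $\mathbb N^m$ on each line. Every period is an $\mathbb N$-combination of the basis vectors of its own $U_j$. In particular, each of the linear sets lies in one coset of $\Lambda$. Distinct cosets are disjoint, so by (A) we may assume that there is only one.

Choose an origin in this coset so that all the constants have nonnegative coordinates in our basis. In these coordinates each linear set is a product $Y_1\times\dots\times Y_r$ of linear subsets of $\mathbb N$ or $\mathbb N^2$. For each $j$, take the atoms of the Boolean algebra generated by the sets $Y_j$ that occur. Then $X$ is a disjoint union of products of atoms.

Apply (B) to each atom and return to the original coordinates. Now $X$ is a finite disjoint union of sets $\gamma+P^\oplus$, where $\gamma\in X$, the set $P\subseteq\mathbb N^m$ is linearly independent, and every period has support $\{t\}$ or $\{t,t+1\}$.

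We generate $\varphi(\gamma+P^\oplus)$ from the production

$$S\to z_0D_1E_1D_2\cdots E_{m-1}D_mz_m.$$

Take $D_t\to w_t^{\gamma_t}$, and also $D_t\to w_t^{j}D_t$ if $je_t\in P$. There is at most one such $j$. Let $E_t$ begin a chain of nonterminals with one link $E\to w_t^{j}Ew_{t+1}^{j'}\mid E'$ for each period $je_t+j'e_{t+1}$ with $j,j'>0$. The last nonterminal of the chain produces $z_t$.

The derivation trees correspond bijectively to the coefficient vectors in $\mathbb N^P$. As $P$ is independent and $\varphi$ is injective, the grammar is unambiguous. By (A) we have the following lemma.

**Lemma 2** *If $X$ is a finite union of linear sets fitted by one layout, then $\varphi(X)$ is unambiguous.*

Next we show that only full pieces have to be counted. Suppose that in every frame of dimension $1,\dots,M$ there are at most $\ell$ layouts which together fit all full pieces, where $\ell\ge1$. Let $X$ be a finite union of pieces of a frame of dimension $m\le M$. We prove by induction on $m$ that $\varphi(X)$ is a union of $\ell$ unambiguous languages. This property survives intersection with a regular language. It also survives finite disjoint unions, since we can unite the $j$th languages of the parts for each $j$.

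The case $m=0$ is trivial. For $m\ge1$, make the periods of all pieces independent, and let $D$ exceed all entries of their constants. Only full pieces meet the set $Z=\{N \mid N_1,\dots,N_m\ge D\}$. Group these pieces by layout, apply Lemma 2, and intersect with the regular language $\varphi(Z)$. This settles $\varphi(X\cap Z)$.

The complement of $Z$ is the disjoint union of the sets

$$\{N \mid N_1,\dots,N_{t-1}\ge D,\ N_t=j\},\qquad 1\le t\le m,\quad 0\le j<D.$$

Each of them has a regular image contained in a frame of dimension $m-1$, to which the induction hypothesis applies. The induction is complete. Since the frames of $R$ are disjoint, we get the next lemma.

**Lemma 3** *Let the frames of $R$ have dimension at most $M$. If $\ell\ge1$ layouts suffice to fit the full pieces in each frame of dimension $1,\dots,M$, then $L(G)\cap R$ is a union of $\ell$ unambiguous languages.*

### 3.3 Counting the layouts

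Consider a full piece of a fixed frame. By (4), a coordinate strictly between $s_i$ and $t_i$ would be zero in every period. So each $p_i$ is either a *dot*, with support $\{t\}$, or an *edge*, with support $\{t,t+1\}$. Also by (4), there is at most one edge on $\{t,t+1\}$, and the line it spans depends only on $i$ and $t$.

The edges connect the coordinates into maximal intervals. An interval of $r$ coordinates has $r-1$ edges and hence, by independence, at most one dot. We build a layout and a code for it, interval by interval.

1. If the interval is $\{t\}$, take the line of $e_t$. Write the digit $\mathtt 1$ for its dot.
2. If $r\ge2$ and there is no dot outside the last two coordinates, take the plane of these two coordinates and the lines of the other edges. Write $\mathtt 2$ for each of the other edges, and then $\mathtt 3$ for the last edge.
3. Otherwise there is a dot at a coordinate $t$ that is not among the last two. Take the plane of $e_t,e_{t+1}$ and the lines of the other edges. Write $\mathtt 2$ for each edge before the plane, $\mathtt{44}$ for the dot and the edge in the plane, and $\mathtt 5$ for each edge after it.

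In cases 2 and 3, the plane and the $r-2$ lines span the $r$ coordinates of the interval, as is seen by moving outward from the plane. So we obtain a layout, and it fits the piece.

Concatenate the codes of the intervals. The digits stand for distinct periods $p_i$, in increasing order of $i$. We can therefore insert zeros immediately before each $\mathtt 2$ and each $\mathtt 5$ so that its position in the code becomes the index $i$ of its period. The resulting word has length at most $k$ and belongs to $K^*$, where

$$K=\mathtt 1\ \cup\ (\mathtt 0^*\mathtt 2)^*\mathtt 3\ \cup\ (\mathtt 0^*\mathtt 2)^*\,\mathtt{44}\,(\mathtt 0^*\mathtt 5)^+.$$

This word determines the layout. Its nonzero digits give the intervals and the planes, and the positions of the digits $\mathtt 2$ and $\mathtt 5$ give the lines of the edges.

Give a word of length $n$ the weight $\theta^n$, where $\theta=4/13$. Both $\mathtt 0^*\mathtt 2$ and $\mathtt 0^*\mathtt 5$ have total weight $\rho=\theta/(1-\theta)=4/9$. So $K$ has total weight

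$$\theta+\frac{\theta}{1-\rho}+\frac{\theta^2\rho}{(1-\rho)^2}=\frac{4216}{4225},$$

and $K^*$ has total weight at most $4225/9<470$. Every code weighs at least $\theta^k$. Hence there are fewer than $470\cdot3.25^k$ codes.

For frames of dimension at most $m$, where $m\ge2$, we can also count in another way. A code has at most $m$ nonzero digits, and at most $m-2$ of them are $\mathtt 2$ or $\mathtt 5$. So there are at most $6^mk^{m-2}$ codes. This count applies to all frames of $R=z_0w_1^*z_1\cdots w_m^*z_m$. Indeed, $R$ has $O(n^m)$ words of length at most $n$, whereas a frame of dimension $m'$ has $\Omega(n^{m'})$ such words. Lemma 3 now gives the upper bounds.

**Theorem 3** *Let $G$ be a $k$-ultralinear STG.*

*(a) $L(G)$ is a union of fewer than $470\cdot3.25^k$ unambiguous context-free languages.*

*(b) For $m\ge2$ and any words $z_0,\dots,z_m,w_1,\dots,w_m$, the language $L(G)\cap z_0w_1^*z_1\cdots w_m^*z_m$ is a union of at most $6^mk^{m-2}$ unambiguous context-free languages.*

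By Theorem 2, the base in (a) cannot be lowered below 2, and the exponent $m-2$ in (b) is optimal for every fixed $m$.

The single-tree condition cannot be dropped even for the start symbol alone. Replace the $S$-production of $G'_n$ by the productions $S\to B_iB_1C$, $1\le i\le n-2$. The resulting grammar is 3-ultralinear, and its language $L(G'_n)\cap R_3$ has degree $n-2$.

## 4 On the conjecture of Greibach, Shi, and Simonson

We finally determine $d(k)$ for $k\le3$ by counting the layouts more carefully. Write $[t]$ for the line of $e_t$ and $[t,t+1]$ for the plane of $e_t,e_{t+1}$. Write $[t,t+1]_i$ for the line spanned by $p_i$ when it is an edge on $\{t,t+1\}$. If $p_i$ cannot be such an edge, the layouts that mention this line are omitted.

A full piece has $m\le2h$. Its first period is nonzero at coordinate $1$, and its last period is nonzero at coordinate $m$. For $m\le2$ the single layout $\mathbb Q^m$ fits everything, which settles $h\le1$.

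Let $h=2$. For $m=4$ the layout $[1,2]\oplus[3,4]$ fits every full piece. For $m=3$ both periods occur and $p_2\in[2,3]$, so either $[1]\oplus[2,3]$ or $[1,2]_1\oplus[2,3]$ fits. Thus two layouts suffice.

It remains to treat $h=k=3$.

*Dimension 6.* The layout $[1,2]\oplus[3,4]\oplus[5,6]$ fits every full piece.

*Dimension 5.* All three periods occur, $p_1\in[1,2]$, $p_3\in[4,5]$, and $p_2$ is nonzero at coordinate 3. We use the layouts $[1,2]\oplus U\oplus[4,5]$, where $U$ is $[3]$, $[2,3]_2$, or $[3,4]_2$.

*Dimension 4.* If there is no edge on $\{2,3\}$, then $[1,2]\oplus[3,4]$ fits. Otherwise this edge is neither the first nor the last period, so it is $p_2$. Then $U\oplus[2,3]_2\oplus[3,4]$ fits, where $U$ is $[1]$ or $[1,2]_1$.

*Dimension 3.* If there is no edge on $\{2,3\}$, then $[1,2]\oplus[3]$ fits. If this edge is $p_3$, then $[1,2]\oplus[2,3]_3$ fits. It cannot be the first period. So in the remaining case it is $p_2$, the period $p_1$ occurs, and $p_3$ is either absent or a dot at 3. There are two alternatives:

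- $p_1$ is an edge on $\{1,2\}$, and $[1,2]_1\oplus[2,3]$ fits;
- $p_1$ is a dot at 1, and $[1]\oplus[2,3]$ fits.

Suppose that the first alternative occurs in some piece. Then $v_1$ and $u_2$ are nonempty and $t_1=s_2$ in that piece. By (5), $t_1=s_2$ holds in every piece that has both $p_1$ and $p_2$. This excludes the second alternative, in which $t_1=1$ and $s_2=2$. So only one of these two layouts is needed.

Three layouts thus suffice in every dimension. Lemma 3 gives $d(k)\le k$ for $k\le3$, and Theorem 1 gives $d(k)\ge k$. With Theorems 2 and 3, we arrive at the main result.

**Theorem 4** *The largest degree of inherent ambiguity of a language generated by a $k$-ultralinear STG satisfies $d(1)=1$, $d(2)=2$, $d(3)=3$, and*

$$\binom{k-2}{\lfloor k/2\rfloor-1}\le d(k)<470\cdot3.25^k\qquad(k\ge3).$$

*In particular, $k=1$ is the only positive value for which all $k$-ultralinear STG's generate unambiguous languages.*
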